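# Laminar Descriptions of Posi-modular Systems beyond Submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract** For a set function $f$ on an $n$-element set $V$, let $P_-(f)$ be the polyhedron of nonpositive vectors $z$ with $z(X)\le f(X)$ for all nonempty $X\ne V$. Nagamochi and Ibaraki compute a laminar family defining $P_-(f)$ when $f$ is intersecting submodular and posi-modular. We extend their theorem to $f=h+p$, where $h$ is any real-valued function of that kind and $p$ is only intersecting posi-modular, with at most $d+1$ distinct values. Given oracles for $h$ and $p$, the family is found deterministically in $2^{O(d)}n^{O(1)}$ time. We also give an $n^{O(d)}$ time algorithm for an intersecting posi-modular $f$ and an intersecting submodular $h$, both integer-valued and given by oracles, with $0\le f-h\le d$ and $d\ge1$. For large $n$, the two problems require $\Omega((4/3)^d)$ and $\Omega((n/d)^{d/2})$ oracle calls, respectively, when $d\ge4$.

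## 1 Introduction

Throughout, $V$ is a set of $n\ge2$ elements, and $\subset$ denotes proper inclusion. Sets $X$ and $Y$ are *intersecting* if none of $X\cap Y$, $X-Y$ and $Y-X$ is empty. A family without an intersecting pair is *laminar*. A function $f:2^V\to\Re$ is *intersecting submodular* if
$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)\tag{1}$$
for all intersecting pairs, and *intersecting posi-modular* if
$$f(X)+f(Y)\ge f(X-Y)+f(Y-X)\tag{2}$$
for all such pairs. Functions are given by value oracles. An oracle call or an arithmetic operation counts as one step.

Write $z(X)=\sum_{i\in X}z(i)$. For a family $\mathcal X$, put
$$P_-(f;\mathcal X)=\{z\in\Re^V\mid z\le0,\ z(X)\le f(X)\text{ for all }X\in\mathcal X\}.$$
Let $P_-(f)=P_-(f;2^V-\{\emptyset,V\})$ and $B_-(f)=\{z\in P_-(f)\mid z(V)=f(V)\}$. Two related optimization problems are the following.

$$\textbf{Problem A (covering):}\quad\begin{array}{ll}\text{minimize}&\sum_{i\in V}w(i)t(i)\\ \text{subject to}&-t\in P_-(f),\quad t\le u.\end{array}$$

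$$\textbf{Problem B (constrained minimization):}\quad\begin{array}{ll}\text{minimize}&h(X)\\ \text{subject to}&p(X)\le\beta,\quad\emptyset\ne X\subseteq V.\end{array}$$

Problem A arises in edge-connectivity augmentation, where $f$ is a cut function minus a requirement. Problem B includes constrained minimum cut problems.

The main theorem of Nagamochi and Ibaraki [7] concerns an intersecting submodular and posi-modular $f$. It produces a laminar family $\mathcal X$ with $P_-(f)=P_-(f;\mathcal X)$ in $O(n^3)$ oracle calls. They ask for wider classes of functions that admit such algorithms.

It is now known that (2) alone guarantees the existence of $\mathcal X$, since one can take the *extreme sets* of $f$ (Lemma 1 below). The difficulty is to find them. Nagamochi [6] does so in $O(n^3)$ calls under (1) and (2). Without (1), Ishii and Makino [5] proved that exponentially many calls are needed. They also gave an $n^{O(d)}$ algorithm for posi-modular functions with range $\{0,\dots,d\}$, and Halldórsson, Ishii, Makino and Takazawa [4] improved the time for minimizing these functions to $2^{O(d)}n^{O(1)}$.

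A function satisfying (1) and (2) can also be combined with a monotone one. Goemans and Soto [3] minimize it over a hereditary family, which is Problem B with nondecreasing $p$. Fox and Woodruff [1] recently did this for symmetric functions using only comparisons. Fulla, Uppman and Živný [2] minimize its sum with a nondecreasing function.

In this paper, we obtain the following results.

- Let $h$ be intersecting submodular and posi-modular, and let $p$ be intersecting posi-modular with at most $d+1$ distinct values. From oracles for $h$ and $p$, a laminar description of $P_-(h+p)$ can be computed in $2^{O(d)}n^{O(1)}$ time (Theorem 1). Problem A with $f=h+p$ and Problem B are solvable within the same bound (Theorem 2).
- For integer-valued functions with $0\le p\le d$ and $d\ge1$, it suffices that $h$ is intersecting submodular and the *sum* $h+p$ is intersecting posi-modular. The time is then $n^{O(d)}$ (Theorem 3).
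- Both forms of dependence on $d$ are necessary, even for randomized algorithms (Theorem 4).

The case of constant $p$ in Theorem 1 is the theorem of [7], and the case of constant $h$ corresponds to [4]. To our knowledge, no polynomial algorithm was known for their sum, even for fixed $d$. Theorem 1 gives one for all $d=O(\log n)$.

The sum cannot be handled by solving the two summands separately. For example, let $h$ and $p$ be the cut functions of the single edges $\{1,2\}$ and $\{2,3\}$. Then $\{1,2,3\}$ is extreme for $h+p$ but for neither summand. We instead use $p$ to determine which minimal sets of small $h$-value lie in the set we seek. This confines the set to a chain, which we compute from $h$.

Section 2 proves Theorems 1 and 2. Section 3 treats perturbations that are not posi-modular and proves the lower bounds.

## 2 Polyhedral Structures and Problems A and B

A nonempty set $X$ is *extreme* for $f$ if $f(Y)>f(X)$ whenever $\emptyset\ne Y\subset X$. Let $\mathcal E(f)$ be the family of extreme sets. It contains all singletons. The next facts are standard (see [5, 6]).

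**Lemma 1** *Let $f$ be a set function on $V$.*

(i) *Every nonempty $X$ contains an extreme set $E$ with $f(E)\le f(X)$. Hence $P_-(f)=P_-(f;\mathcal E(f)-\{V\})$.*

(ii) *If $f$ is intersecting posi-modular, then $\mathcal E(f)$ is laminar, and so has fewer than $2n$ members. It can be extracted from any list $\mathcal L\supseteq\mathcal E(f)$ of nonempty sets with $|\mathcal L|$ oracle calls and $|\mathcal L|n^{O(1)}$ time.*

**Proof:** (i) Take an inclusionwise minimal minimizer $E$ of $f$ among the nonempty subsets of $X$. If $z\le0$ and $z(E)\le f(E)$, then $z(X)\le z(E)\le f(X)$.

(ii) Two intersecting extreme sets would violate (2). Scan $\mathcal L$ by increasing cardinality, and accept $X$ unless an already accepted $E\subseteq X$ has $f(E)\le f(X)$. By (i) and induction, exactly the extreme sets are accepted. □

**Lemma 2** [6] *If $h$ is intersecting submodular and posi-modular, then $\mathcal E(h)$ can be computed deterministically in polynomial time with $O(n^3)$ oracle calls.* □

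An *interval minimization* finds a minimizer of $h$ over $\{X\mid I\subseteq X\subseteq J\}$, where $I\ne\emptyset$. Any two sets in this interval are nested or intersecting. Thus an intersecting submodular $h$ satisfies (1) on the whole interval, and a minimizer can be found in deterministic strongly polynomial time [8].

For the rest of Section 2, $h$ is intersecting submodular and posi-modular, and $p$ is intersecting posi-modular with at most $d+1$ distinct values on nonempty sets.

### 2.1 Branching on $p$

That a bounded range permits a search of size $2^{O(d)}$ is due to [4]. We need a version that works on disjoint blocks and tolerates two exceptional blocks, so we give a full proof.

For disjoint sets $A$ and $Y\ne\emptyset$, say that $Y$ *raises* $A$ if $A=\emptyset$ or $p(A\cup Y)>p(A)$. The next lemma uses only the intersecting posi-modularity of $p$. Part (ii) is the argument of [5, Lemma 4.5].

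**Lemma 3** *Let $X$ and $Y$ be nonempty.*

(i) *If $B,C\subseteq X$ are nonempty and disjoint, then $p(X-B)+p(X-C)\ge p(B)+p(C)$.*

(ii) *If $Y\subset X$ and $p(X-Y)>p(X)$, then $Y$ raises every $A\subseteq V-X$.*

(iii) *If $Y\cap X=\emptyset$ and $p(Y)>p(X)$, then $Y$ raises at least one of any two disjoint sets $B,C\subseteq X$.*

**Proof:** (i) Equality holds if $X=B\cup C$. Otherwise $X-B$ and $X-C$ are intersecting, with differences $C$ and $B$.

(ii) For $A\ne\emptyset$, (2) gives $p(X)+p(A\cup Y)\ge p(X-Y)+p(A)$.

(iii) We may assume that $B,C\ne\emptyset$. By (2),
$$p(B\cup Y)\ge p(X-B)+p(Y)-p(X)>p(X-B).$$
Likewise $p(C\cup Y)>p(X-C)$. Adding these and using (i) gives $p(B\cup Y)+p(C\cup Y)>p(B)+p(C)$. □

Call $Y$ *regular for $X$* if it satisfies the hypothesis of (ii) or of (iii). The following algorithm classifies blocks with respect to an unknown set $X$. It keeps one test set $A$ outside $X$ and two test sets $B,C$ inside $X$, and branches when Lemma 3 gives no answer.

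**Algorithm BRANCH**
**Input:** Pairwise disjoint nonempty sets $Y_1,\dots,Y_k$.
**Output:** A list of subfamilies $\mathcal J$ of $\{Y_1,\dots,Y_k\}$.

```
1  A := ∅; B := ∅; C := ∅; 𝒥 := ∅;
2  for i := 1 to k do
3    if Y_i does not raise A then do nothing
4    else if Y_i raises neither B nor C then add Y_i to 𝒥
5    else continue separately with each of the following moves:
6      out:  A := A ∪ Y_i;
7      in:   add Y_i to 𝒥;
             if Y_i raises B then B := B ∪ Y_i else C := C ∪ Y_i;
8      skip: do nothing (allowed at most twice on a branch)
9  end; output 𝒥.
```

Put $N_d=\binom{3d+5}{2}\binom{3d+3}{d+1}$. Since $\binom{3d+3}{d+1}\le(27/4)^{d+1}$, we have $(d+1)N_d=O(7^d)$.

**Lemma 4** BRANCH *has at most $N_d$ outputs and uses $O(kN_d)$ oracle calls. Suppose that all but at most two of the $Y_i$ are regular for a nonempty set $X$. Then some output $\mathcal J$ satisfies*
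$$Y_i\in\mathcal J\iff Y_i\subseteq X\qquad\text{for every regular }Y_i.$$

**Proof:** Once one of $A,B,C$ is nonempty, each enlargement strictly increases its $p$-value. Each is therefore enlarged at most $d+1$ times. Hence a branch has at most $d+1$ out-moves, $2d+2$ in-moves and two skips.

Pad the move sequence of each complete branch to have exactly these numbers. No complete sequence is a prefix of another, so the padded sequences are distinct. There are $N_d$ possible padded sequences, and each branch uses $O(k)$ calls.

Now follow the branch that, in line 5, skips irregular blocks and makes the correct move for regular ones. On this branch $A\cap X=\emptyset$, and $B,C$ are disjoint subsets of $X$. By Lemma 3(ii), a regular block handled in line 3 lies outside $X$. By Lemma 3(iii), a regular block handled in line 4 lies inside $X$. □

### 2.2 Cores and Chains of $h$

Fix $\lambda\in\Re\cup\{+\infty\}$. A nonempty set $X$ is *low* if $h(X)<\lambda$. An inclusionwise minimal low set is a *core*, so every low set contains a core. By (2),
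$$\text{if two low sets are intersecting, then one of their differences is low.}\tag{3}$$

Cores are extreme for $h$, and hence pairwise disjoint. By Lemma 1(i), they are precisely the minimal low members of $\mathcal E(h)$. Say that $X$ *splits* $Y$ if $Y\cap X$ and $Y-X$ are both nonempty.

**Lemma 5** *A low set splits at most one core.*

**Proof:** Suppose that a low set $X$ splits distinct cores $Y_1$ and $Y_2$. It also contains a core $Y_0$, which is disjoint from both. For $i=1,2$, the sets $X$ and $Y_i$ are therefore intersecting. Since $Y_i$ is extreme,
$$h(X-Y_i)\le h(X)+h(Y_i)-h(Y_i-X)<h(X).$$
Thus $X-Y_1$ and $X-Y_2$ are low. Both contain $Y_0$, and their differences are $X\cap Y_2$ and $X\cap Y_1$. These differences are nonempty proper subsets of cores, so neither is low. This contradicts (3). □

For a family $\tau$ of cores, define
$$\mathcal C(\tau)=\{X\mid X\text{ is low, meets every core in }\tau,\text{ and contains no core outside }\tau\}.$$
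A split core imposes no restriction here, whether or not it belongs to $\tau$.

**Lemma 6** *The family $\mathcal C(\tau)$ is a chain. With at most $4n$ interval minimizations, one can find an ordering of $V$ in which every member of $\mathcal C(\tau)$ is a prefix.*

**Proof:** Let $X,X'\in\mathcal C(\tau)$. A core contained in one of them belongs to $\tau$, and so meets the other. Hence $X\cap X'\ne\emptyset$, and neither difference contains a core. By (3), $X$ and $X'$ are nested.

For distinct elements $a,b$, a *test* finds a member of $\mathcal C(\tau)$ that contains $a$ but not $b$, or reports that there is none. We claim that $2(|U|-1)$ tests on pairs in a nonempty set $U$ suffice to order $U$ so that every member meets $U$ in a prefix. If $|U|\ge2$, choose distinct $a,b\in U$ and test both $(a,b)$ and $(b,a)$.

- If a member $X$ is found, order $U\cap X$ and $U-X$ recursively and concatenate them. This is correct because every member is comparable with $X$.
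- Otherwise no member separates $a$ and $b$. Order $U-\{b\}$ recursively and insert $b$ just after $a$.

The claim follows by induction. It remains to implement the tests, which we do in two stages.

First let $a$ and $b$ lie in the same core $Y$. A member containing $a$ but not $b$ splits $Y$, so by Lemma 5 it splits no other core. Such members are therefore exactly the low sets that contain $a$ and all cores in $\tau-\{Y\}$, and avoid $b$ and all cores outside $\tau\cup\{Y\}$. One interval minimization performs this test. Thus all the cores can be ordered with at most $2n$ minimizations in total.

Next let $R$ consist of the first element of each core in $\tau$, and let $R'$ consist of the last element of each other core. A member meets each core in $\tau$ in a nonempty prefix, and each other core in a proper, possibly empty, prefix. So it contains $R$ and avoids $R'$. Conversely, every low set that contains $R$ and avoids $R'$ is a member. Every test now takes at most one interval minimization, and we apply the claim to $U=V$. □

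### 2.3 Polyhedral Structure of $P_-(h+p)$

A nonempty set $X$ is *undominated* if no nonempty $Y\subset X$ satisfies both $h(Y)\le h(X)$ and $p(Y)\le p(X)$. Every extreme set of $h+p$ is undominated. We find all undominated sets by running BRANCH on cores.

**Algorithm CANDIDATES**
**Input:** Oracles for $h$ and $p$.
**Output:** A list $\mathcal L$ containing every undominated set.

```
1  Compute ℰ(h); ℒ := ℰ(h); Λ := {h(E) | E ∈ ℰ(h)} ∪ {+∞};
2  for each λ ∈ Λ do
3    Read off the cores for λ from ℰ(h);
4    for each value θ that p takes on a core do
5      Run BRANCH on the cores Y with p(Y) ≥ θ;
6      for each output 𝒥, and each τ obtained from 𝒥
           by adding at most one core do
7        Compute the ordering of Lemma 6 for τ,
           and add its nonempty prefixes to ℒ.
```

Line 7 is executed at most $2n(d+1)N_d(n+1)=O(7^dn^2)$ times. Hence the length of $\mathcal L$, the number of interval minimizations and the number of other oracle calls are all $O(7^dn^3)$. The algorithm does not need to know $d$.

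**Lemma 7** *Every undominated set belongs to $\mathcal L$.*

**Proof:** Let $X$ be undominated. By line 1, we may assume that $X\notin\mathcal E(h)$. Take the smallest $\lambda\in\Lambda$ with $\lambda>h(X)$. Then $X$ is low. Every core $Y$ has $h(Y)\in\Lambda$ and $h(Y)<\lambda$, and therefore $h(Y)\le h(X)$.

The set $X$ contains at least one core. Each such core $Y$ is a proper subset of $X$, because $X\notin\mathcal E(h)$. Since $X$ is undominated, $p(Y)>p(X)$. Let $\theta$ be the smallest $p$-value of a core contained in $X$, so that $\theta>p(X)$.

Consider the cores given to BRANCH for these $\lambda$ and $\theta$. They include all cores contained in $X$, and at most two of them are irregular for $X$:

- A core disjoint from $X$ is regular, since its $p$-value is at least $\theta$.
- At most one core is split by $X$, by Lemma 5.
- At most one core contained in $X$ is irregular. Indeed, for two distinct cores $Y,Y'\subset X$, Lemma 3(i) gives
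$$p(X-Y)+p(X-Y')\ge p(Y)+p(Y')>2p(X).$$

Take the output $\mathcal J$ provided by Lemma 4. Form $\tau$ by adding the irregular core contained in $X$, if there is one. Then $\tau$ includes every core contained in $X$ and no core disjoint from $X$. Thus $X\in\mathcal C(\tau)$, and line 7 adds $X$ to $\mathcal L$. □

Let $f=h+p$, which is intersecting posi-modular, and let $\mathcal X=\mathcal E(f)-\{V\}$. For a nonsingleton $X\in\mathcal X\cup\{V\}$, let $ch(X)$ be the family of maximal members of $\mathcal X$ properly contained in $X$. It partitions $X$. Define $f'$ on $\mathcal X$ by
$$f'(\{i\})=\min\{0,f(\{i\})\},\qquad f'(X)=\min\Big\{f(X),\sum_{Y\in ch(X)}f'(Y)\Big\}\quad(|X|\ge2).$$

**Theorem 1** *Let $h$ be intersecting submodular and posi-modular, and let $p$ be intersecting posi-modular with at most $d+1$ distinct values on nonempty sets. Suppose that both are given by oracles, and let $f=h+p$.*

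(i) *The laminar family $\mathcal X$ satisfies $P_-(f)=P_-(f;\mathcal X)$ and can be computed deterministically in $7^dn^{O(1)}$ time. The computation uses $O(7^dn^3)$ interval minimizations of $h$ and $O(7^dn^3)$ other oracle calls. For $d=0$, a total of $O(n^3)$ oracle calls suffices.*

(ii) *$B_-(f)\ne\emptyset$ if and only if $f(V)\le\sum_{Y\in ch(V)}f'(Y)$.*

**Proof:** (i) By Lemma 7, $\mathcal L\supseteq\mathcal E(f)$, so Lemma 1 applies. If $d=0$, then $\mathcal E(f)=\mathcal E(h)$ and Lemma 2 suffices.

(ii) By induction, $f'(X)$ is the maximum of $z(X)$ subject to $z\le0$ and the inequalities for the members of $\mathcal X$ contained in $X$. The sum in (ii) is therefore the maximum of $z(V)$ over $P_-(f)$. Every smaller value is attained by decreasing one coordinate. □

### 2.4 Problems A and B

Lemma 7 does not depend on how $h$ and $p$ are combined. This gives further consequences.

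**Theorem 2** *Let $h$ and $p$ be as in Theorem 1.*

(i) *Problem A with $f=h+p$ and Problem B can be solved in $7^dn^{O(1)}$ time.*

(ii) *Let $g(X)=\Phi(h(X),p(X))+m(X)$, where $\Phi$ is nondecreasing in each argument and $m$ is a nondecreasing set function. Then $P_-(g)=P_-(g;\mathcal L-\{V\})$, where the list $\mathcal L$ has $O(7^dn^3)$ members and does not depend on $\Phi$ or $m$.*

**Proof:** (i) By Theorem 1, Problem A is a minimum cost flow problem on the tree of $\mathcal X\cup\{V\}$, directed away from the root. The arc entering $X\in\mathcal X$ carries $t(X)$ and has lower bound $-f(X)$. An arc from each leaf $\{i\}$ back to the root has bounds $0,u(i)$ and cost $w(i)$. For Problem B, an inclusionwise minimal optimal solution is undominated, so it suffices to scan $\mathcal L$.

(ii) Every extreme set of $g$ is undominated. Apply Lemmas 7 and 1(i). □

## 3 General Perturbations and Lower Bounds

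### 3.1 When Only the Sum Is Posi-modular

We now drop the posi-modularity of the two summands and assume integrality instead. Step 2 below makes a set into a minimizer by fixing a few elements. This device is known for connectivity functions; see Oum and Sokołowski [9, Lemma 2.3].

**Theorem 3** *Let $f$ be intersecting posi-modular and $h$ intersecting submodular, both integer-valued and given by oracles. Suppose that $0\le f(X)-h(X)\le d$ for all nonempty $X$, where the integer $d\ge1$ is given. Then $\mathcal E(f)$, and hence a laminar description of $P_-(f)$, can be computed deterministically in $n^{O(d)}$ time.*

**Proof:** In this proof, "extreme" and "raises" refer to $f$. Whether a set is extreme depends only on its subsets, so we may insert the elements of $V$ one at a time. Suppose that the extreme subsets of $U$ are known, and let $r\notin U$.

Let $X$ be extreme with $r\in X\subseteq U\cup\{r\}$. We recover $X$ from guesses that have $n^{O(d)}$ possible values in total. Trying them all and applying Lemma 1(ii) on $U\cup\{r\}$ then proves the theorem.

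*Step 1: make $X$ a minimizer of $f$.* The maximal extreme subsets $M$ of $U$ partition $U$. By laminarity, each is contained in $X$ or disjoint from it. Let $W_0$ be the union of $\{r\}$ and those $M$ with $f(M)>f(X)$. Since $X$ is extreme, $X\subseteq W_0$. Every extreme $E\subseteq W_0-\{r\}$ lies in one of these sets $M$, so $f(E)\ge f(M)>f(X)$.

The extreme sets $E$ with $X\subset E\subseteq W_0$ form a chain. If this chain is empty, put $W=W_0$. Otherwise take its smallest member $E$, and obtain $W$ from $W_0$ by deleting one element of $E-X$. There are $O(n^2)$ possibilities for $W$, and we guess it.

Every extreme subset of $W$ that contains $r$ is now a subset of $X$. By Lemma 1(i),
$$f(Y)\ge f(X)\quad\text{for }\emptyset\ne Y\subseteq W,\text{ with strict inequality if }r\notin Y.\tag{4}$$
In particular, $h(Y)\ge f(X)-d\ge h(X)-d$ for all these $Y$.

*Step 2: make $X$ a minimizer of $h$.* Start with $I=\{r\}$ and $J=W$. Let $\mathcal M$ be the family of minimizers of $h$ between $I$ and $J$. It is closed under union and intersection. Let $M^-$ and $M^+$ be its smallest and largest members. For $v\in M^+$, let $M(v)$ be its smallest member containing $v$.

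Suppose that $X\notin\mathcal M$. If $X\not\subseteq M^+$, add an element of $X-M^+$ to $I$. Otherwise some $v\in X$ has $M(v)\not\subseteq X$, for if not, $X=\bigcup_{v\in X}M(v)$ would belong to $\mathcal M$. In this case add $v$ to $I$, and delete an element of $M(v)-X$ from $J$.

Either change preserves $I\subseteq X\subseteq J$ and excludes all previous minimizers. The minimum therefore rises by at least one, and it never exceeds $h(X)$. After at most $d$ changes, $X\in\mathcal M$. We guess the resulting pair $(I,J)$ among at most $(n+1)^{2d}$ possibilities.

*Step 3: identify $X$ in $\mathcal M$.* Partition $M^+-M^-$ into *blocks* of elements with equal $M(v)$, and order the blocks by inclusion of these sets. The members of $\mathcal M$ are exactly the unions of $M^-$ with a downward closed family of blocks. This representation can be computed with $O(n^2)$ interval minimizations. No block contains $r$.

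Let $\mathcal Z$ be the family of minimal blocks among those outside $X$. Divide $\mathcal Z$ into any two nonempty subfamilies, with unions $F$ and $F'$. Then $X\cup F$ and $X\cup F'$ are intersecting members of $\mathcal M$, so
$$f(F)+f(F')\le f(X\cup F)+f(X\cup F')\le2h(X)+2d\le2f(X)+2d.$$
Together with (4), this shows that the union $F$ of any nonempty proper subfamily of $\mathcal Z$ satisfies
$$f(X)<f(F)<f(X)+2d.\tag{5}$$

Starting from $F=\emptyset$, repeatedly add an unused block of $\mathcal Z$ that raises $F$, until there is none. By (5) and integrality, the final $F$ consists of at most $2d$ blocks. We guess it among at most $(n+1)^{2d}$ possibilities.

Mark each block that is contained in $F$ or does not raise $F$. Every block of $\mathcal Z$ is marked. A block $Z\subseteq X$ is a proper subset of $X$ with $f(X-Z)>f(X)$, so by Lemma 3(ii) it is unmarked. The blocks in $X$ form a downward closed family, and every other block is equal to or above a member of $\mathcal Z$. Hence $X$ is obtained from $M^+$ by deleting all marked blocks and all blocks above them. □

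### 3.2 Lower Bounds

We use the hidden-set example of Ishii and Makino [5], with a truncation that shortens its range. Let $k\ge1$, let $N$ be a set of $m>2k$ elements, and let $D\ge m-k$ be an integer. For $S\subset N$ with $|S|=2k$, call $X$ *special* if $X\subseteq S$ and $|X|>k$. For $X\subseteq N$, define
$$q(X)=\min\{|X|,D\},\qquad q_S(X)=\begin{cases}2k-|X|&\text{if }X\text{ is special},\\ q(X)&\text{otherwise.}\end{cases}$$

**Lemma 8** *Both $q$ and $q_S$ satisfy* (2) *for all pairs of sets. A randomized algorithm that distinguishes $q$ from every $q_S$ with success probability at least $2/3$ needs at least $\frac13\binom m{k+1}/\binom{2k}{k+1}$ oracle calls in the worst case.*

**Proof:** The function $q$ is nondecreasing, so it satisfies (2). Since $q_S\le q$, (2) holds for $q_S$ when neither $X$ nor $Y$ is special. On subsets of $S$ we have $q_S(X)=\min\{|X|,2k-|X|\}$. This function is symmetric and submodular on $S$, and so satisfies (2).

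There remains the case where $X$ is special and $Y\not\subseteq S$. Put $t=|X|-k$ and $s=|X\cap Y|$. Then $q_S(X)=k-t$ and $q_S(X-Y)\le\min\{k,k-t+s\}$, so
$$q_S(X-Y)-q_S(X)\le\min\{t,s\}.$$
Neither $Y$ nor $Y-X$ is special, and $|Y-X|\le m-k-t\le D-t$. Hence
$$q_S(Y)-q_S(Y-X)\ge\min\{t,s\},$$
which proves (2).

Fix the random bits, run the algorithm on $q$, and choose $S$ uniformly. Each query is special with probability at most $\binom{2k}{k+1}/\binom m{k+1}$. The run on $q_S$ is identical unless some query is special. Averaged over the random bits, that event must have probability at least $1/3$. The union bound completes the proof. □

**Theorem 4** *Consider randomized algorithms that decide whether $0\in P_-(f)$ with success probability at least $2/3$.*

(i) *In the setting of Theorem 1, with $d\ge4$ and $n\ge4d/3$, they need $\Omega((4/3)^d)$ oracle calls. This holds even if $h$ is constant and $p$ has values in $\{0,\dots,d\}$.*

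(ii) *In the setting of Theorem 3, with $2\le d<n$, they need at least $\frac13(n/d)^{d/2}$ oracle calls. This holds even if $h$ is also posi-modular.*

**Proof:** (i) Take $k=\lfloor(d-1)/3\rfloor$, $m=4k$, $D=3k$ and $N\subseteq V$. Let $h=-1$. Let $p(X)$ be $q(X\cap N)$ or $q_S(X\cap N)$, increased by one if $X\not\subseteq N$. The added term is nondecreasing, so $p$ is posi-modular. Its values lie in $\{0,\dots,d\}$.

With $q$, the function $f=h+p$ is nonnegative on nonempty sets. With $q_S$, we have $f(S)=-1$. By Lemma 8 and Stirling's formula, the number of calls is at least
$$\frac13\binom{4k}{k+1}\Big/\binom{2k}{k+1}=\binom{4k}{k}\Big/\binom{2k}{k}=\Theta\big((64/27)^k\big)=\Theta\big((4/3)^d\big).$$

(ii) Take $k=\lfloor d/2\rfloor$, $N=V$ and $D=n$, which gives the untruncated example of [5]. Let $f$ be $q-1$ or $q_S-1$, and let $h(X)=|X|-2k-1$ in both cases. Then $0\le f-h\le2k\le d$, and $0\in P_-(f)$ holds only in the first case. Lemma 8 gives the bound $\frac13(n/2k)^{k+1}\ge\frac13(n/d)^{d/2}$. □

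A laminar description, with its right-hand sides, decides whether $0\in P_-(f)$. Both bounds therefore apply to computing one. Part (ii) also shows that in Theorem 1 the posi-modularity of $p$ cannot be replaced by that of $h+p$.

The proof of (i) applies equally to minimizing a posi-modular function with range $\{0,\dots,d\}$. It gives $\Omega(2^{0.415d})$ calls, compared with $\Omega(2^{d/15.08})$ in [5].

## 4 Conclusion

The laminar description of Nagamochi and Ibaraki remains computable in $2^{O(d)}n^{O(1)}$ time after adding an intersecting posi-modular function with $d+1$ values. For integer-valued functions, any perturbation with values in $\{0,\dots,d\}$ that leaves the sum intersecting posi-modular can be handled in $n^{O(d)}$ time. In both cases the dependence on $d$ is optimal up to the constant in the exponent when $n$ is large.

Both algorithms need a separate oracle for the submodular part, and for $d\ge1$ their polynomial factors exceed the $O(n^3)$ calls of [7]. We leave open whether an oracle for the sum suffices, and whether Theorem 1 can be achieved with $2^{O(d)}n^3$ calls in total.
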